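\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Lang}{\ensuremath{\forall^{\pi}_{0,2}}}
\newcommand{\LR}{\ensuremath{\forall^{\pi,\infty}_{0,2}}}
\newcommand{\Lone}{\ensuremath{\forall^{\pi}_{0}}}
\newcommand{\Stwo}{\ensuremath{\Sigma_2^p}}
\newcommand{\NEXP}{\textnormal{\textsc{NExpTime}}}
\newcommand{\NP}{\textnormal{\textsc{NP}}}
\newcommand{\R}{\mathsf{R}\,}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\DS}{\mathbb{D}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\kur}{\pi_{\mathsf{Kur}}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\range}{\mathsf{range}}

\title{The exact complexity of a quantified fragment of set theory with
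ordered pairs and Ramsey quantifiers, and some undecidable extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cantone and Longo proved that satisfiability is in \NEXP{} for \Lang, a
two-sorted fragment of set theory with non-nested restricted quantifiers
over sets and maps. We prove that the problem is \Stwo-complete. We also
extend decidability to a language which can force sets to be infinite. It has
restricted Ramsey quantifiers, again without nesting of quantified variables,
and linear constraints on the sizes of set variables, all infinite sizes being
identified. Its satisfiability problem is \NEXP-complete. Without the linear
constraints, it is \Stwo-complete for any fixed positive bound on the number
of quantifier blocks in a prefix, and \NP-complete for any fixed bound on the
number of variables in a prefix. Finally, we show that a single additional
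literal can make \Lang{} undecidable. The literal may involve any one of
domain, range, image, composition, transitive closure, the size of a map, or
membership of a map in a set.
\end{abstract}

\section{Introduction}\label{INTRO}

Computable Set Theory looks for parts of the language of set theory in which
reasoning can be automated. It began with the unquantified Multi-Level
Syllogistic \cite{FOS80}. Restricted quantifiers were added in the language
$\forall_0$ of \cite{BFOS81}, under the condition that quantified variables
are not \emph{nested}: in a quantifier $(\forall x\in z)$, the variable $z$
must be free.

Applications to knowledge representation call for \emph{maps}, that is, sets
of ordered pairs. Cantone, Longo and Nicolosi Asmundo \cite{CLN11} gave a
decision procedure for a one-sorted language \Lone{} with pairs. Cantone and
Longo \cite{CL12,CL14} then introduced the two-sorted language \Lang, which
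adds to $\forall_0$ map variables, atoms $[x,y]\in f$ and $f=g$, and
quantifiers over the pairs in a map. By a reduction to \Lone{} they showed
that its satisfiability problem is in \NEXP, and that it is \NP-complete for
prefixes of bounded length. They also showed in \cite{CL12} that two literals
$x\subseteq\dom(f)$ cause undecidability. Among the extensions they proposed
for further study are transitive closure and the atoms $f\in x$ and
$[f,g]\in h$, which treat maps as elements. Later work includes solvers for
restricted quantifiers over finite sets \cite{CR22,MFR25}, and the
\NEXP-completeness of unquantified Boolean set theory with Cartesian product
\cite{CU26}.

In this paper we determine the complexity of \Lang: it is \Stwo-complete, and
so are $\forall_0$ and \Lone. We do so as part of a decision theorem for a
stronger language \LR, which adds two features to \Lang.

The first feature is the restricted \emph{Ramsey quantifier}. It asserts the
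existence of an infinite sequence in which every member is related in a given
way to every later member. With it one can mix ``for all'' and ``for all but
finitely many'' in a prefix, and one can express the notions in
Table~\ref{SETCONS} together with their negations. The second feature is
\emph{counting}: linear inequalities between the sizes, taken in
$\nat\cup\{\infty\}$, of set variables. Nesting of quantified variables
remains forbidden.

We prove that the whole of \LR{} is \NEXP-complete, so that the bound of
\cite{CL12} holds for the stronger language and is optimal there. Without
counting, the problem is \Stwo-complete if prefixes have a bounded number of
quantifier blocks, and \NP-complete if they have a bounded number of
variables. The prefixes of \Lang{} have one block.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|}
\hline
$x$ is finite & $\neg(\R u\in x)(u\neq u')$\\
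$f$ is finite & $\neg(\R[u,v]\in f)(u\neq u'\vee v\neq v')$\\
$x\setminus y$ is finite & $(\forall^\infty u\in x)(u\in y)$\\
every image $f[\{u\}]$ is finite & $\neg(\R[u,v]\in f)(u=u'\wedge v\neq v')$\\
$y\setminus f[\{u\}]$ is finite for all $u\in x$ &
 $(\forall u\in x)(\forall^\infty v\in y)([u,v]\in f)$\\
the transitive map $f$ is well-founded on $x$ & $\neg(\R u\in x)([u',u]\in f)$\\
the quasi-order $f$ on $x$ is a well-quasi-order & $\neg(\R u\in x)([u,u']\notin f)$\\
\hline
\end{tabular}
\caption{Some notions expressible in \LR. The notation is defined in
Section~\ref{LANG}.}\label{SETCONS}
\end{table}

On the negative side, we reduce the two literals of \cite{CL12} to one. For
domain, range and image we find the exact threshold: three quantified
variables per prefix give undecidability, and two do not. We also show that
one literal $[x,y]\in f^+$, $f\in x$ or $[f,g]\in h$ gives undecidability,
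which settles the decision problem for the proposed extensions mentioned
above. So does one comparison between the size of a set and that of a map.

Several of our tools are classical. Realizing a well-founded graph by sets
with the help of extra members is standard in Computable Set Theory; compare
the skeletal representations of \cite{CLN11}. For \Lang{} itself, this
technique and the usual small-model argument for $\exists^*\forall^*$
sentences suffice for the \Stwo{} bound. The main work lies in the infinite
models. We treat them by the method of indiscernibles \cite{Ram30,EM56}, whose
connection with set-theoretic satisfiability is studied in \cite{OPT17}.
Finite descriptions of infinite models are used for other fragments in
\cite{ES26}. The quantifier ``infinitely many'' goes back to Mostowski
\cite{Mos57}, and Ramsey quantifiers to Magidor and Malitz \cite{MM77}; their
evaluation in a given automatic structure is studied in \cite{BGLZ22}. Our
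encoding of a grid by pairs follows Kahr, Moore and Wang \cite{KMW62}, and the
result on transitive closure has a first-order precedent in \cite{IRRSY04}.

Section~\ref{PREL} fixes notation and recalls two combinatorial results.
Section~\ref{LANG} defines \LR{} and translates it into a language of
relational structures. Section~\ref{DECPROC} contains the decision procedure
and the matching lower bounds. Section~\ref{UNDEC} treats the undecidable
extensions, and Section~\ref{CONC} lists some remaining questions.

\section{Preliminaries}\label{PREL}

We work in ZFC and use the semantics of \cite{CL12}. There are \emph{set
variables} and \emph{map variables}. A \emph{pairing function} is an injective
binary operation $\pi$ on the von Neumann universe, such as Kuratowski's
$\kur(a,b)=\{\{a\},\{a,b\}\}$. An \emph{interpretation} $I$ consists of a
pairing function $\pi$ and an assignment of sets to the variables, in which
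each map variable receives a set of $\pi$-pairs. The term $[x,y]$ denotes
$\pi(Ix,Iy)$. Composition is read from left to right: $[u,w]\in f\circ g$
means that $[u,v]\in f$ and $[v,w]\in g$ for some $v$. We write $f^+$ for the
least transitive map containing $f$.

\emph{Ramsey's theorem} \cite{Ram30} states that, for every colouring of the
$r$-element subsets of $\nat$ with finitely many colours, some infinite
$U\subseteq\nat$ has all its $r$-element subsets of one colour.

Pottier \cite{Pot91} proved the following. If an integer matrix $M$ has $m$
rows, and the absolute values in each row add up to at most $s$, then every
componentwise minimal nonzero solution of $Mv=0$ over $\nat$ has coordinate
sum at most $(1+s)^m$. We use this consequence:
\begin{itemize}
\item[(P)] Let $Mv=b$ with $v$ over $\nat$, where $(M\mid b)$ has $m$ rows and
absolute row sums at most $s$. Then $Mv'=b$ for some $v'\le v$ over $\nat$
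with coordinate sum at most $(1+s)^m$.
\end{itemize}
To see this, write $(v,1)$ as a sum of minimal solutions for the matrix
$(M\mid -b)$, and take the summand whose last coordinate is $1$.

\section{The language \LR}\label{LANG}

The \emph{atoms} are $x\in y$, $x=y$, $[x,y]\in f$ and $f=g$, where $x,y$ are
set variables and $f,g$ are map variables. A \emph{guard} is a nonempty list
\[
\Gamma=\big(x_1\in z_1,\ \ldots,\ x_h\in z_h,\
[x_{h+1},y_{h+1}]\in f_{h+1},\ \ldots,\ [x_k,y_k]\in f_k\big),
\]
in which the set variables $x_i,y_i$ are pairwise distinct. We write $\bar x$
for the tuple of these variables, and call the $z_i$ \emph{domain variables}.

The quantifier $(\R\Gamma)$ binds $\bar x$ and a fresh copy $\bar x'$. The
formula $(\R\Gamma)\psi(\bar x,\bar x')$ is true when there are tuples
$\bar a_0,\bar a_1,\ldots$, all satisfying $\Gamma$, such that
\[
\psi(\bar a_i,\bar a_j)\quad\text{holds for all } i<j .
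\]
The tuples need not be distinct. A \emph{simple-prenex} formula has the form
\begin{equation}\label{PRENEX}
(\R\Gamma_1)\cdots(\R\Gamma_d)\,\delta ,
\end{equation}
where $\delta$ is a Boolean combination of atoms, the bound variables are
pairwise distinct, and none of them is a domain variable of any $\Gamma_t$.
Its \emph{depth} is the number $d$ of blocks, and its \emph{width} is
$|\bar x_1|+\cdots+|\bar x_d|$.

A \emph{counting atom} has the form
\[
a_0+a_1\#x_1+\cdots+a_k\#x_k\ \le\ b_0+b_1\#y_1+\cdots+b_l\#y_l .
\]
Here the $x_i,y_j$ are set variables, and the coefficients are natural numbers
written in binary, all positive except possibly $a_0$ and $b_0$. The term
$\#x$ denotes the number of members of $x$ if this is finite, and $\infty$
otherwise. A side which contains $\infty$ has value $\infty$.

An \emph{\LR-formula} is a Boolean combination of atoms, simple-prenex
formulae and counting atoms. Its depth and width are the maxima of those of
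its simple-prenex constituents. We may assume that no variable is both free
and bound. We abbreviate ``satisfiability problem'' to s.p.

If $\bar x'$ does not occur in $\psi$, then $(\R\Gamma)\psi$ says that some
tuple satisfies $\Gamma$ and $\psi$. Thus one block expresses a whole string
of restricted existential quantifiers. The \emph{\Lang-formulae} of
\cite{CL12} are, in this notation, the counting-free formulae of depth at most
$1$ in which the copies $\bar x'$ are not used.\footnote{A repeated variable,
as in $(\forall[x,x]\in f)$, is removed by renaming and using an equality.}
A prefix of length $k$ in the sense of \cite{CL12} has width at most $2k$.

We write $(\exists^\infty x\in z)\psi$ for $(\R x\in z)(x\ne x'\wedge\psi)$,
and $(\forall^\infty x\in z)\psi$ for $\neg(\exists^\infty x\in z)\neg\psi$.
A conjunct can be moved inside any Ramsey quantifier which does not bind its
variables. Hence every string of $\exists$ and $\exists^\infty$ can be put in
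the form (\ref{PRENEX}), and every string of $\forall$ and $\forall^\infty$
is the negation of such a form.

We now pass from sets to relational structures. Given a formula $\varphi$, we
use binary relation symbols $E$ and $\prec$, a ternary symbol $T$, and a
constant for each free variable of $\varphi$. Let $\varphi^*$ be obtained by
replacing $x\in y$ with $E(x,y)$, replacing $[x,y]\in f$ with $T(x,y,f)$, and
replacing (\ref{PRENEX}) with
\[
\R\bar x_1\cdots\R\bar x_d\,(\Gamma_1^*\wedge\cdots\wedge\Gamma_d^*\wedge\delta^*).
\]
Here guards are read as conjunctions, $\mathsf R$ ranges over all tuples of the
structure, and $\#x$ counts the $E$-predecessors of $x$. A string of such
quantifiers followed by a quantifier-free formula is called a \emph{Ramsey
formula}, or a \emph{Ramsey sentence} if it has no free variables.

Let $\hat\varphi$ be the conjunction of $\varphi^*$ and the following axioms,
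in which $\mathsf c_{xy},\mathsf c_{fg},\mathsf c'_{fg}$ are new constants:
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $\prec$ is transitive, $\prec$ contains $E$, and
$\neg\R u\,(u'\prec u)$;
\item\label{A2} $x=y\ \vee\ \neg\big(E(\mathsf c_{xy},x)\leftrightarrow
E(\mathsf c_{xy},y)\big)$, for all free set variables $x,y$ of $\varphi$;
\item\label{A3} $f=g\ \vee\ \neg\big(T(\mathsf c_{fg},\mathsf c'_{fg},f)
\leftrightarrow T(\mathsf c_{fg},\mathsf c'_{fg},g)\big)$, for all map
variables $f,g$ of $\varphi$.
\end{enumerate}
Axiom \ref{A1} is a conjunction of negated Ramsey sentences of depth $1$ and
width at most $3$. So $\hat\varphi$ is a Boolean combination of variable-free
atoms, Ramsey sentences and counting atoms. It is computable from $\varphi$ in
polynomial time.

\begin{lemma}\label{REAL}
An \LR-formula $\varphi$ is satisfiable if and only if $\hat\varphi$ has a
model. In that case $\varphi$ has a model with any prescribed pairing function.
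\end{lemma}

\begin{proof}
Let $I\models\varphi$, with pairing function $\pi$. Take a transitive set $A$
which contains the values of the free variables and the components of all
pairs in the maps of $\varphi$. On $A$, let $E$ be membership, let $a\prec b$
mean that $a$ has smaller rank than $b$, and let $T(a,b,c)$ mean
$\pi(a,b)\in c$. Interpret the free variables as in $I$. Then \ref{A1} holds,
and extensionality supplies the witnesses for \ref{A2} and \ref{A3}. All tuples
satisfying a guard, and all members of counted sets, lie in $A$. Hence
$\varphi^*$ holds too.

Conversely, let $\A\models\hat\varphi$ have domain $A$, and let $\pi$ be any
pairing function. By \ref{A1}, $E$ is well-founded. Call $a\in A$ \emph{named}
if $a=x^\A$ for a free set variable $x$ of $\varphi$. Fix an infinite cardinal
$\kappa\ge|A|$ and distinct sets $t_a$ ($a\in A$), called \emph{tags}, each of
cardinality greater than $\kappa$. By recursion on $E$ define
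\[
\mu(a)=\begin{cases}
\{\mu(b):E(b,a)\} & \text{if $a$ is named},\\
\{\mu(b):E(b,a)\}\cup\{t_a\} & \text{otherwise.}
\end{cases}
\]
Since $|\mu(a)|\le\kappa$, no value of $\mu$ is a tag.

We prove by $E$-induction on $a$ that, for all $b$, $\mu(a)=\mu(b)$ implies
$a=b$. If one of $a,b$ is not named, its tag gives $a=b$. Suppose that both
are named. If $E(c,a)$, then $\mu(c)=\mu(c')$ for some $c'$ with $E(c',b)$, and
the induction hypothesis at $c$ gives $c=c'$. If $E(c',b)$, then
$\mu(c')=\mu(c)$ for some $c$ with $E(c,a)$, and again $c=c'$. So $a$ and $b$
have the same $E$-predecessors, and \ref{A2} gives $a=b$.

Thus $\mu$ is injective, and $\mu(a)\in\mu(b)$ holds exactly when $E(a,b)$
does. Put
\[
Ix=\mu(x^\A),\qquad If=\{\pi(\mu(a),\mu(b)):T(a,b,f^\A)\},
\]
and assign $\emptyset$ to all other variables. By \ref{A3}, $If=Ig$ if and only
if $f^\A=g^\A$. So every atom agrees with its translation when the bound
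variables take corresponding values under $\mu$. For a free set variable $x$,
the set $Ix$ contains no tag, and $\mu$ is a bijection from the
$E$-predecessors of $x^\A$ onto $Ix$. Hence counting atoms agree as well.
Domain variables are free, so $\mu$ also maps the tuples satisfying $\Gamma^*$
onto those satisfying $\Gamma$, for each guard $\Gamma$. Induction on the
number of quantifiers now gives $I\models\varphi$.
\end{proof}

\section{A decision procedure for \LR}\label{DECPROC}

The procedure guesses a finite description of a possibly infinite model of
$\hat\varphi$. We first define these descriptions and show how to evaluate
Ramsey sentences on them. We then bound their size.

It is convenient to let the equality symbol denote a congruence $\approx$.
Passing to the quotient does not change the truth value of a Ramsey formula.
We shall repeatedly use the following fact, which is immediate by induction
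on the number of quantifiers:
\begin{itemize}
\item[(M)] A mapping between structures which preserves the constants, the
atomic formulae and their negations preserves all Ramsey formulae.
\end{itemize}

Let $K$ and $L$ be finite sets, let $e\ge1$, and put
$B=K\uplus(L\times\nat^e)$. We call $K$ the \emph{core}. The \emph{indices} of
$(l,i_1,\ldots,i_e)$ are $i_1,\ldots,i_e$, and core elements have no indices.
The indices of a tuple are those of its entries. Two tuples over $B$ are
\emph{similar} if one is turned into the other by applying an order-preserving
bijection between their sets of indices, leaving core elements and labels
$l\in L$ unchanged.

\begin{definition}
A \emph{template} of dimension $e$ is a structure on such a set $B$ in which
the constants denote core elements, equality is interpreted by a congruence
$\approx$ which is the identity on $K$, and each of $E,\prec,T,\approx$ is a
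union of similarity classes.
\end{definition}

Let $\nu(r)=|K|+|L|r^e$ be the number of elements whose indices are all less
than $r$. Every similarity class has exactly one member whose indices form an
initial segment of $\nat$. A template is therefore specified by a \emph{table}
with $O(\nu(3e)^3)$ entries. Each congruence axiom involves at most four
elements, if we substitute one argument at a time. So whether a table defines
a template can be checked on the $\nu(4e)$ elements with indices less than $4e$.

\begin{definition}
A pair of tuples $(\bar b,\bar b')$ is a \emph{step over} a tuple $\bar p$ if
the indices of $\bar b$ can be divided into \emph{fixed} and \emph{moving} ones
so that:
\begin{enumerate}[label=(\roman*)]
\item every moving index exceeds all fixed indices and all indices of $\bar p$;
\item $\bar b'$ results from $\bar b$ by applying to the moving indices a
strictly increasing mapping whose values exceed all moving indices.
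\end{enumerate}
There may be no moving index, in which case $\bar b'=\bar b$.
\end{definition}

Whether $(\bar b,\bar b')$ is a step over $\bar p$ depends only on the
similarity class of $(\bar p,\bar b,\bar b')$. The next lemma replaces an
infinite sequence by a single step.

\begin{lemma}\label{STEP}
Let $\B$ be a template, $\psi$ a Ramsey formula, and $\bar p$ a tuple of
parameters. Then $\B\models\R\bar x\,\psi(\bar p,\bar x,\bar x')$ if and only
if $\B\models\psi(\bar p,\bar b,\bar b')$ for some step $(\bar b,\bar b')$ over
$\bar p$.
\end{lemma}

\begin{proof}
Let $\bar a_0,\bar a_1,\ldots$ be a witnessing sequence. Tuples of a given
length fall into finitely many similarity classes. Also, every sequence of
natural numbers has a constant or a strictly increasing subsequence. After
passing to a subsequence, we may thus assume that all $\bar a_k$ are similar,
and that the index in each position is constant or strictly increasing in $k$.
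Choose $i$ so that the increasing indices of $\bar a_i$ exceed the constant
ones and those of $\bar p$. Then choose $j>i$ so that the increasing indices
of $\bar a_j$ exceed all indices of $\bar a_i$. The pair
$(\bar a_i,\bar a_j)$ is a step over $\bar p$ and satisfies $\psi$.

Conversely, let $\psi(\bar p,\bar b,\bar b')$ hold for a step
$(\bar b,\bar b')$ over $\bar p$. Let $m\ge1$ exceed all indices of
$(\bar p,\bar b,\bar b')$. Obtain $\bar a_k$ from $\bar b$ by replacing each
moving index $r$ with $(k+1)m^2+rm$.

Fix $i<j$. The tuples $(\bar p,\bar b,\bar b')$ and $(\bar p,\bar a_i,\bar a_j)$
are similar. The bijection between their sets of indices is the identity on an
initial part, formed by the indices of $\bar p$ and the fixed indices. It sends
the remaining indices, which are less than $m$, to distinct positive multiples
of $m$. It therefore decreases no index and shrinks no gap between indices, so
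it extends to a strictly increasing $\sigma:\nat\to\nat$. Applying $\sigma$ to
indices defines a mapping $B\to B$ which sends every tuple to a similar one.
By (M), $\psi(\bar p,\bar a_i,\bar a_j)$ holds. Hence
$\bar a_0,\bar a_1,\ldots$ is a witnessing sequence.
\end{proof}

A \emph{certificate} for a Ramsey sentence
$\R\bar x_1\cdots\R\bar x_d\,\theta$ is a tuple
$(\bar b_1,\bar b_1',\ldots,\bar b_d,\bar b_d')$ which satisfies $\theta$, and
in which each $(\bar b_t,\bar b_t')$ is a step over
$(\bar b_1,\bar b_1',\ldots,\bar b_{t-1},\bar b_{t-1}')$.

\begin{corollary}\label{CERT}
A Ramsey sentence of width $w$ holds in a template of dimension $e$ if and only
if it has a certificate with all indices less than $2we$.
\end{corollary}

\begin{proof}
By $d$ applications of Lemma~\ref{STEP}, the sentence holds exactly when it has
a certificate. A certificate has at most $2we$ indices, and any tuple similar
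to a certificate is a certificate.
\end{proof}

Certificates can be checked in time polynomial in the sizes of the table, the
sentence and the tuple, since the moving indices of a step are found in the
positions where its two halves differ.

Call a variable \emph{counted} if it occurs in a counting atom. For each counted
$x$ put
\[
\mathit{Inf}_x=\R u\,(E(u,x)\wedge u\ne u').
\]
By conjoining $\mathit{Inf}_x\vee\neg\mathit{Inf}_x$, we assume from now on that
this sentence occurs in $\hat\varphi$.

\begin{lemma}\label{SMALL}
Let $\hat\varphi$ have length $n$ and depth $d$. If $\hat\varphi$ has a model,
then it holds in the quotient of a template of dimension $e=2d$ such that:
\begin{enumerate}[label=(\alph*)]
\item\label{Sa} $|L|\le n$ and $|K|\le2^{n^{O(1)}}$, and moreover $|K|\le n$ if
there are no counting atoms;
\item\label{Sb} if $x$ is counted and $\mathit{Inf}_x$ is false, then every
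$E$-predecessor of $x$ is $\approx$-equivalent to a core element.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\A\models\hat\varphi$ have domain $A$. Let $F$ be the set of counted
variables with finitely many $E$-predecessors in $\A$. Let $K$ consist of these
predecessors and of the values of all constants. Then $K$ is finite.

\emph{Witnesses.} Consider a Ramsey sentence
$\rho=\R\bar x_1\cdots\R\bar x_d\,\theta$ which is a constituent of
$\hat\varphi$ and is true in $\A$; sentences of smaller depth are treated in
the same way. Choose a witnessing sequence $\bar s_1(0),\bar s_1(1),\ldots$ for
the first quantifier. For every $i_1<j_1$, choose a witnessing sequence
$\bar s_2(i_1,j_1,\cdot)$ for the second quantifier, with parameters
$\bar s_1(i_1)$ and $\bar s_1(j_1)$. Continue in this way. Then, whenever
$i_1<j_1,\ldots,i_d<j_d$, the formula $\theta$ holds for
\begin{equation}\label{SKOLEM}
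\bar x_t=\bar s_t(i_1,j_1,\ldots,i_{t-1},j_{t-1},i_t),\qquad
\bar x_t'=\bar s_t(i_1,j_1,\ldots,i_{t-1},j_{t-1},j_t).
\end{equation}
Regard each coordinate of each $\bar s_t$ as a function $\nat^e\to A$, by
ignoring the superfluous arguments and choosing undefined values arbitrarily.
Let $L$ be the set of all these functions, for all the true sentences $\rho$.
There is at most one function for each bound variable, so $|L|\le n$.

Let $U\subseteq\nat$ be infinite, and consider any substructure of $\A$ which
contains the constants and all $l(\bar\imath)$ with $l\in L$ and
$\bar\imath\in U^e$. The true sentences $\rho$ hold in it, by (\ref{SKOLEM})
with indices from $U$. The false ones remain false, by (M). Thus:
\begin{itemize}
\item[$(*)$] every such substructure agrees with $\A$ on the constituent Ramsey
sentences and the variable-free atoms of $\hat\varphi$.
\end{itemize}

\emph{Extraction of a template.} Define $h:K\uplus(L\times\nat^e)\to A$ as the
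identity on $K$ and by $h(l,\bar\imath)=l(\bar\imath)$. Pull back $E$, $\prec$,
$T$ and equality along $h$; equality becomes a congruence $\approx$. Colour a
set $X\subseteq\nat$ of size $3e$ by the restriction of these four relations to
$K\uplus(L\times X^e)$, after renumbering $X$ in increasing order as
$0,\ldots,3e-1$. There are finitely many colours. Let $U$ be an infinite
homogeneous set.

Take two similar tuples of length at most $3$ with indices in $U$. Extend their
sets of indices to sets of size $3e$ by adding larger members of $U$. After
renumbering, the two tuples coincide. By homogeneity they belong to the same
relations. Hence, identifying $U$ with $\nat$, we obtain a template on
$K\uplus(L\times U^e)$. Its quotient is isomorphic to its image under $h$, to
which $(*)$ applies. Condition \ref{Sb} holds by the choice of $K$. If there
are no counting atoms, then $|K|\le n$ and the proof is complete.

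\emph{Reduction of the core.} Let $K_1\subseteq K$ consist of the values of the
constants and of the core elements which are equivalent to an element outside
the core. An element is equivalent to at most one core element, and that core
element depends only on its similarity class. So $|K_1|\le n+ne^e$.

If we delete any part of $K\setminus K_1$, we still have a template satisfying
\ref{Sb}, and $(*)$ still applies. In particular the sentences
$\mathit{Inf}_x$ keep their truth values. These alone determine every counting
atom which contains a variable outside $F$.

It remains to preserve the counting atoms with all variables in $F$. For
$Y\subseteq F$, let $v_Y$ be the number of $a\in K\setminus K_1$ such that
$\{x\in F:E(a,x)\}=Y$. For $x\in F$ we have
\[
\#x=|\{a\in K_1:E(a,x)\}|+\sum_{Y\ni x}v_Y ,
\]
and the same identity holds, with the reduced numbers $v_Y$, after any deletion.
For each atom in question, take the atom or its negation, whichever is true in
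$\A$. With one slack variable, it becomes a linear equation over $\nat$ in the
$v_Y$. The resulting system has at most $n$ equations and at most $2^n+n$
unknowns, and its entries are at most $2^{n^{O(1)}}$ in absolute value. By (P)
it has a solution with $v_Y'\le v_Y$ for all $Y$ and
$\sum_Yv'_Y\le2^{n^{O(1)}}$. Keep $v'_Y$ elements of each class and delete the
others. This gives the required template.
\end{proof}

\begin{theorem}\label{DEC}
The s.p.\ is
\begin{enumerate}[label=(\alph*)]
\item\label{Ta} \NEXP-complete for \LR-formulae. Hardness holds for
counting-free formulae, and also for formulae of depth $1$ and width $2$ with
counting atoms;
\item\label{Tb} \Stwo-complete for counting-free \LR-formulae of depth at most
$d$, for each fixed $d\ge1$;
\item\label{Tc} \NP-complete for counting-free \LR-formulae of width at most
$w$, for each fixed $w\ge0$.
\end{enumerate}
The same holds if the pairing function is prescribed.
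\end{theorem}

\begin{proof}
\emph{Upper bounds.} Given $\varphi$, construct $\hat\varphi$ and proceed as
follows.
\begin{enumerate}
\item Guess a table within the bounds of Lemma~\ref{SMALL}, and check that it
defines a template.
\item Evaluate the Ramsey sentences of $\hat\varphi$ by Corollary~\ref{CERT}.
\item For each counted $x$, put $\#x=\infty$ if $\mathit{Inf}_x$ is true.
Otherwise check condition \ref{Sb} of Lemma~\ref{SMALL}, for which the elements
with indices less than $e$ suffice, and let $\#x$ be the number of
$E$-predecessors of $x$ in the core.
\item Accept if all checks succeed and $\hat\varphi$ evaluates to true.
\end{enumerate}
An accepting run describes a template whose quotient satisfies $\hat\varphi$.
By Lemmas~\ref{REAL} and~\ref{SMALL}, the procedure therefore accepts exactly
the satisfiable formulae, whichever pairing function is prescribed.

A sentence of width $w$ has $\nu(2we)^{2w}$ candidate certificates. As $w\le n$
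and $e\le2n$, both this number and the size of the table are at most
$2^{n^{O(1)}}$. This gives the upper bound in \ref{Ta}.

In case \ref{Tb}, $e$ is bounded and $|K|,|L|\le n$. So the table has
polynomial size and is checked in polynomial time. Guess it existentially,
together with truth values for the Ramsey sentences and a certificate for each
sentence declared true. Then check universally that no candidate is a
certificate for a sentence declared false. This is a \Stwo{} computation.

In case \ref{Tc} the depth is bounded too, since guards are nonempty. Hence all
candidates can be listed in polynomial time, and the procedure runs in \NP.

\emph{Lower bounds in \ref{Tb} and \ref{Tc}.} Truth of quantified Boolean
formulae $\exists p_1\ldots p_k\,\forall q_1\ldots q_m\,Q(\bar p,\bar q)$ is
\Stwo-complete \cite{Sto76}. Consider
\begin{equation}\label{QBF}
a\in z\wedge b\in z\wedge a\ne b\wedge
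(\forall y_1\in z)\cdots(\forall y_m\in z)\,
Q(x_1{=}a,\ldots,x_k{=}a,\,y_1{=}a,\ldots,y_m{=}a).
\end{equation}
In a model, the atoms $x_i=a$ give values to the $p_i$, and the atoms $y_j=a$
run through all values of the $q_j$. Conversely, suitable values of the $p_i$
give a model with $z=\{a,b\}$. So (\ref{QBF}) is satisfiable exactly when the
Boolean formula is true. The case $m=0$ gives \NP-hardness for width $0$.

\emph{Lower bounds in \ref{Ta}.} A \emph{domino system} $\DS=(D,H,V)$ consists
of a finite set $D$ and relations $H,V\subseteq D^2$. A \emph{tiling} of a
subset of $\nat^2$ assigns a member of $D$ to each point, so that horizontally
consecutive points satisfy $H$ and vertically consecutive points satisfy $V$.
Given $\DS$, $i_*\in D$, and $k$ in unary, it is \NEXP-complete to decide
whether $\{0,\ldots,2^k-1\}^2$ has a tiling with $i_*$ at the origin
(see \cite[Section~6.1]{BGG97} and, for this form, \cite[Section~2.3]{CU26}).

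Both reductions have the same pattern. A guard and a quantifier-free formula
define a collection of tuples, called \emph{cells}. Atoms
$\beta_1,\ldots,\beta_{2k}$ give each cell an \emph{address}, consisting of two
$k$-bit numbers, and atoms $\gamma_i$ ($i\in D$) give it a colour. Let
$\mathit{Tile}$ be the universal formula over two cells which says the
following: each cell has exactly one colour; cells at the origin have colour
$i_*$; and cells with horizontally or vertically consecutive addresses have
colours related by $H$ or $V$, respectively. Binary successor has a
propositional definition of polynomial size, so $\mathit{Tile}$ has polynomial
size. If $\mathit{Tile}$ holds and all addresses occur, we obtain a tiling by
choosing one cell for each address.

With counting, let the cells be the members $u$ of a set $N$. Let $\beta_t$ be
$u\in X_t$ and let $\gamma_i$ be $u\in C_i$. Add to $\mathit{Tile}$ the atom
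$4^k\le\#N$ and a universal formula saying that distinct cells have distinct
addresses. Then all addresses occur. Conversely, a tiling gives a model with
one cell for each address. The formula has depth $1$ and width $2$.

Without counting, let the cells be the tuples
$(p,u_1,\ldots,u_{2k},q,v_1,\ldots,v_{2k})$ of members of $N$ such that
$[p,u_t]\in f_t$ and $[q,v_t]\in f_t$ for all $t$. Let $\beta_t$ be
$[u_t,v_t]\in g$ and let $\gamma_i$ be $[p,q]\in Q_i$. Add to $\mathit{Tile}$
the conjuncts
\begin{gather}
(\exists^\infty u_1\in N)\cdots(\exists^\infty u_{2k}\in N)(\exists p\in N)
\bigwedge_{t}[p,u_t]\in f_t,\label{TREE}\\
(\forall u\in N)(\forall^\infty v\in N)
\big([u,v]\in g\wedge[v,u]\notin g\big).\label{ORDER}
\end{gather}
Given an address, we choose $u_t$ and $v_t$ for $t=1,\ldots,2k$ in turn. We
maintain that both $(u_1,\ldots,u_t)$ and $(v_1,\ldots,v_t)$ satisfy what
remains of (\ref{TREE}) after its first $t$ quantifiers. At each stage there
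are thus infinitely many choices for each of $u_t$ and $v_t$. To make $\beta_t$
true, choose $u_t$ first, and then choose $v_t$ outside the finite set of
exceptions which (\ref{ORDER}) allows for $u_t$. To make $\beta_t$ false,
choose in the opposite order. At the end, (\ref{TREE}) supplies $p$ and $q$.
So all addresses occur.

Conversely, suppose that a tiling exists. Let $N=\omega$, let $g$ be its strict
order, and let $f_1,\ldots,f_{2k}$ be the components of a bijection
$\omega\to\omega^{2k}$. Then (\ref{TREE}) and (\ref{ORDER}) hold. A cell is
determined by $(p,q)$, so the maps $Q_i$ can be defined from the tiling.
\end{proof}

We now apply the theorem to the earlier languages. The language $\forall_0$ is
the map-free part of \Lang. The language \Lone{} has a single sort of
variables. With the semantics given in \cite[Section~4]{CL12}, its term
$\bar\pi(z)$ denotes the set of members of $z$ which are not pairs. Its atoms
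are $x=y$, $x\in\bar\pi(z)$ and $[x,y]\in z$. Its formulae are conjunctions of
prenex formulae with quantifiers $(\forall x\in\bar\pi(z))$ and
$(\forall[x,y]\in z)$, in each of which $z$ is free.

\begin{corollary}\label{OLD}
The s.p.\ for each of \Lang, $\forall_0$ and \Lone{} is \Stwo-complete.
\end{corollary}

\begin{proof}
Formula (\ref{QBF}) belongs to $\forall_0$, and it becomes a \Lone-formula
when $z$ is replaced with $\bar\pi(z)$. This gives the lower bounds. The upper
bounds for \Lang{} and $\forall_0$ are cases of Theorem~\ref{DEC}\ref{Tb}.

For \Lone{} we only have to adapt Lemma~\ref{REAL}, since the rest of the
procedure concerns relational structures. Translate $x\in\bar\pi(z)$ as
$E(x,z)$ and $[x,y]\in z$ as $T(x,y,z)$. Replace \ref{A2} and \ref{A3} with
their disjunction, stated for every two free variables. In the first half of
the proof, let $A$ contain the components of the pairs in all values of free
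variables, and let $E(a,b)$ mean that $a$ is a member of $b$ and is not a pair.
The new axiom holds because distinct sets differ on a pair or on a non-pair.

In the second half, take further distinct tags $t_{ab}$ ($a,b\in A$), and add
$t_{ab}$ to $\mu(c)$ whenever $T(a,b,c)$. If $\mu(c)=\mu(c')$, then
$T(\cdot,\cdot,c)$ and $T(\cdot,\cdot,c')$ coincide, so the same induction shows
that $\mu$ is injective. Let $\Omega$ be the set of all tags and all values of
$\mu$. Put $\pi(\mu(a),\mu(b))=t_{ab}$, and put
$\pi(u,v)=\kur(\kur(u,v),\Omega)$ for all other arguments. The latter values
have larger rank than $\Omega$. So $\pi$ is injective, and the $t_{ab}$ are the
only pairs in $\Omega$. Atoms and guards therefore agree with their
translations as before.
\end{proof}

\section{Some undecidable extensions of \Lang}\label{UNDEC}

We now add one literal to a conjunction of universal \Lang-formulae. A tiling
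$\tau$ of $\nat^2$ has \emph{period} $p\ge1$ if
$\tau(m+p,n)=\tau(m,n)=\tau(m,n+p)$ for all $m,n$. We use the theorem of
Gurevich and Koryakov \cite{GK72} (see also \cite[Section~3.1]{BGG97}): the
domino systems with a periodic tiling of $\nat^2$, and those with no tiling of
$\nat^2$, form two recursively inseparable sets.

Call a \Lang-formula \emph{narrow} if it is a conjunction of quantifier-free
formulae and of universal formulae with at most two quantifiers and at most
three bound variables each. Fix a domino system $\DS=(D,H,V)$. Take set
variables $N,Z$ and map variables $S$ and $Q_i$ ($i\in D$). Let $\psi_\DS$ be
the narrow conjunction of
\begin{gather*}
Z\in N,\qquad(\forall[u,v]\in S)(u\in N\wedge v\in N),\qquad
(\forall u\in N)(\forall v\in N)\bigvee_{i\in D}[u,v]\in Q_i,\\
(\forall w\in N)(\forall[u,v]\in S)\bigwedge_{(i,j)\in D^2\setminus H}
\neg\big([u,w]\in Q_i\wedge[v,w]\in Q_j\big),\\
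(\forall w\in N)(\forall[u,v]\in S)\bigwedge_{(i,j)\in D^2\setminus V}
\neg\big([w,u]\in Q_i\wedge[w,v]\in Q_j\big).
\end{gather*}
In this section we use the same letter for a variable and its value. An
\emph{$S$-walk} is an infinite sequence $a_0,a_1,\ldots$, possibly with
repetitions, such that $[a_m,a_{m+1}]\in S$ for all $m$.

\begin{lemma}\label{WALK}
\begin{enumerate}[label=(\alph*)]
\item If some model of $\psi_\DS$ has an $S$-walk, then $\DS$ tiles $\nat^2$.
\item Suppose that $\DS$ has a tiling of period $p$, that $Z\in N$ and
$|N|=2p$, and that $S$ is a cyclic permutation of $N$. Then the $Q_i$ can be
chosen so that $\psi_\DS$ holds.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $\tau(m,n)$ be any $i$ with $[a_m,a_n]\in Q_i$. The last two
conjuncts make $\tau$ a tiling. For (b), list $N$ along the cycle as
$a_0,\ldots,a_{2p-1}$, and put $[a_m,a_n]$ into $Q_{\tau(m,n)}$ and into no
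other $Q_i$.
\end{proof}

Some of our reductions obtain an $S$-walk by counting. For this we need $S$ to
be finite, which a universal formula can enforce through the axiom of
regularity. With a new map variable $G$, let $\chi$ be the narrow conjunction of
\begin{gather*}
(\forall u\in N)(\forall v\in N)(u\in v\vee u=v\vee v\in u),\\
(\forall w\in N)(\forall[u,v]\in S)\big([u,w]\in S\rightarrow w=v\big),\\
(\forall w\in N)(\forall[u,v]\in S)
\big((u\in w\wedge u\ne Z)\rightarrow[w,v]\in G\big),\\
(\forall w\in N)(\forall[u,v]\in S)\big([u,w]\in G\rightarrow v\in w\big).
\end{gather*}

\begin{lemma}\label{FINITE}
\begin{enumerate}[label=(\alph*)]
\item In every model of $\psi_\DS\wedge\chi$, the map $S$ is finite and
single-valued.
\item For every $p\ge1$, the formula $\chi$ can be satisfied with $N$ the
ordinal $2p$, with $Z\in N$, and with $S$ a cyclic permutation of $N$.
\end{enumerate}
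\end{lemma}

\begin{proof}
(a) By $\psi_\DS$ and the second conjunct of $\chi$, the map $S$ is a partial
function on $N$. Let $u,u'\in\dom(S)$ satisfy $u\in u'$ and $u\ne Z$. The third
conjunct gives $[u',S(u)]\in G$, and then the fourth gives $S(u')\in S(u)$. By
the first conjunct, distinct members of $N$ have distinct ranks, and the one of
smaller rank belongs to the other. If $S$ were infinite,
$\dom(S)\setminus\{Z\}$ would therefore contain a chain $u_0\in u_1\in\cdots$.
This would give $S(u_0)\ni S(u_1)\ni\cdots$, against regularity.

(b) Put $Z=p$ and
\[
S(u)=2p-1-u\ \text{ for } u<p,\qquad S(p)=0,\qquad
S(u)=2p-u\ \text{ for } p<u<2p .
\]
This is the cycle $0,\,2p-1,\,1,\,2p-2,\ldots,p-1,\,p$. It satisfies
$S(u')<S(u)$ whenever $u<u'$ and $u\ne p$. Hence $\chi$ holds with
$G=\{[w,S(u)]:u<w<2p,\ u\ne p\}$.
\end{proof}

In the next theorem, $\#f$ is the number of pairs in $f$, or $\infty$. The
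atoms $f\in x$ and $[f,g]\in h$ have their literal set-theoretic meaning.

\begin{theorem}\label{ONE}
Fix any one of the forms
\begin{gather*}
x\subseteq\dom(f),\qquad x\subseteq\range(f),\qquad y\subseteq f[x],\qquad
h\subseteq f\circ g,\\
[x,y]\in f^+,\qquad \#x\le\#f,\qquad f\in x,\qquad [f,g]\in h .
\end{gather*}
The s.p.\ for conjunctions of a narrow \Lang-formula with one atom of this form
is undecidable. This holds when the pairing function is part of the
interpretation, and also when it is required to be $\kur$.
\end{theorem}

\begin{proof}
For each form we give a formula $\eta$, consisting of narrow conjuncts and one
atom of that form, with two properties. Every model of $\psi_\DS\wedge\eta$ has
an $S$-walk, and $\psi_\DS\wedge\eta$ is satisfiable if $\DS$ has a periodic
tiling. By Lemma~\ref{WALK}(a), a decision procedure would then separate the
two sets of Gurevich and Koryakov. With a new map variable $P$ and a new set
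variable $X$, the formulae are, in order:
\begin{enumerate}
\item $N\subseteq\dom(S)$;
\item $(\forall[u,v]\in P)([v,u]\in S)\ \wedge\ N\subseteq\range(P)$;
\item $(\forall[u,v]\in P)([v,u]\in S)\ \wedge\ N\subseteq P[N]$;
\item $(\forall u\in N)([u,u]\in G)\ \wedge\ G\subseteq S\circ P$;
\item $[Z,Z]\in S^+$;
\item $\chi\ \wedge\ \#N\le\#S$;
\item $\chi\ \wedge\ (\forall u\in X)(u=N)\ \wedge\ S\in X$;
\item $\chi\ \wedge\ (\forall[u,v]\in P)(u=N)\ \wedge\ [S,S]\in P$.
\end{enumerate}
In cases 1--4, every member of the nonempty set $N$ has an $S$-successor in $N$.
In case 5, $S$ contains a cycle. In cases 6--8, Lemma~\ref{FINITE}(a) shows that
$S$ is a finite partial function on $N$. We also have $\#N\le\#S$, because in
cases 7 and 8 the sets $N$ and $S$ are equal. So $S$ is total on $N$. Thus an
$S$-walk exists in every case.

Suppose now that $\DS$ has a tiling of period $p$. Choose $N,Z,S,G$ by
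Lemma~\ref{FINITE}(b), and choose the $Q_i$ by Lemma~\ref{WALK}(b). This settles
cases 1, 5 and 6. In cases 2--4 let $P=S^{-1}$, and in case 4 let $G$ be the
identity on $N$ instead. Any pairing function will do for these six cases. For
cases 7 and 8, define
\[
\pi(u,v)=\begin{cases}
u & \text{if $u\in N$ and $v=S(u)$},\\
\kur(\kur(u,v),N) & \text{otherwise.}
\end{cases}
\]
Values of the second kind have larger rank than $N$, so $\pi$ is injective. Form
all maps with $\pi$. The set of pairs of $S$ is then $N$ itself, and we take
$X=\{N\}$ or $P=\{\pi(N,N)\}$.

It remains to treat the last two forms under $\kur$. As in cases 7 and 8, one
atom of either form and one universal conjunct express $F=Y$, for a map variable
$F$ and a set variable $Y$. Let $\eta$ consist of these and of the following
conjuncts, with new set variables $Z_1,c_0,c_1$:
\begin{gather*}
(\forall u\in Z)(u\ne u),\qquad Z\in Z_1,\qquad(\forall u\in Z_1)(u=Z),\\
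(\forall[u,v]\in F)(u=v\wedge u\in N),\qquad
(\forall u\in N)(u=Z\vee u=Z_1\vee u\in Y),\\
c_0\in N,\qquad c_1\in N,\qquad c_0\in c_1,\qquad[c_1,Z]\in S,\\
(\forall u\in N)(\forall v\in N)(u\in v\rightarrow[u,v]\in S).
\end{gather*}
Write $\underline0=\emptyset$ and $\underline{k+1}=\{\underline k\}$ for the
Zermelo numerals. In a model, $Z=\underline0$ and $Z_1=\underline1$. Every other
member of $N$ has the form $\kur(u,u)=\{\{u\}\}$ with $u\in N$. By induction on
rank, $N$ consists of numerals, and $\underline{k+2}\in N$ implies
$\underline k\in N$. Since $c_0$ and $c_1$ are consecutive numerals in $N$, all
numerals up to $c_1$ belong to $N$. They form a cycle in $S$, which gives an
$S$-walk.

Conversely, given a tiling of period $p$, take
$N=\{\underline0,\ldots,\underline{2p-1}\}$ and
$F=Y=N\setminus\{\underline0,\underline1\}$. Let $Z=\underline0$,
$Z_1=\underline1$, $c_0=\underline{2p-2}$ and $c_1=\underline{2p-1}$, and let
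$S$ be the successor modulo $2p$. The displayed conjuncts hold, and
Lemma~\ref{WALK}(b) supplies the $Q_i$.
\end{proof}

For the first three forms, the number of bound variables in Theorem~\ref{ONE}
cannot be lowered. This follows from Lemma~\ref{REAL} and a theorem of Otto
\cite{Ott01}: satisfiability of two-variable relational first-order sentences
with equality, over structures in which one designated binary relation is
well-founded, is in \NEXP.

\begin{proposition}\label{TWO}
The s.p.\ is in \NEXP{} for Boolean combinations of \Lang-formulae of width at
most $2$ and of any number of atoms $x\subseteq\dom(f)$, $x\subseteq\range(f)$
and $y\subseteq f[x]$.
\end{proposition}

\begin{proof}
Translate the three new atoms as
\begin{gather*}
\forall u\,\big(E(u,x)\rightarrow\exists v\,T(u,v,f)\big),\qquad
\forall v\,\big(E(v,x)\rightarrow\exists u\,T(u,v,f)\big),\\
\forall v\,\big(E(v,y)\rightarrow\exists u\,(E(u,x)\wedge T(u,v,f))\big).
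\end{gather*}
They refer only to members of free set variables and to pairs in maps, so both
constructions in the proof of Lemma~\ref{REAL} preserve their truth values.
That proof uses \ref{A1} only to make $E$ well-founded. We therefore drop
$\prec$ and \ref{A1}, and designate $E$ as the well-founded relation.

Replace $T(\cdot,\cdot,f)$ with a binary symbol $T_f$, and add the axioms
$f=g\rightarrow\forall u\forall v\,(T_f(u,v)\leftrightarrow T_g(u,v))$. Finally,
replace each constant $c$ with a unary predicate $P_c$ which is required to be a
singleton. For example, $E(u,c)$ becomes $\exists v\,(P_c(v)\wedge E(u,v))$. The
result is a two-variable sentence of polynomial size, to which Otto's theorem
applies.
\end{proof}

\section{Conclusions and future work}\label{CONC}

We have shown that the s.p.\ for \Lang{} is \Stwo-complete, and that it keeps
this complexity when restricted Ramsey quantifiers of bounded depth are added.
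Unbounded depth, linear constraints on the sizes of set variables, or both, make
it \NEXP-complete. Decidability is lost with one unrestricted use of transitive
closure, of the size of a map, or of a map as an element.

Some questions remain. Our counting atoms do not distinguish between infinite
cardinals, and we do not know whether comparisons of true cardinalities can be
combined with Ramsey quantifiers. Theorem~\ref{ONE} uses a lower bound on the
size of a map, and leaves open the case in which only upper bounds $\#f\le\#x$
occur, and only positively. Finally, Proposition~\ref{TWO} covers only domain,
range and image. For the other five forms we have not settled the case of two
bound variables.

\end{document}
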